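# Uniform improvement of Quasi LM based inference for the panel AR(1) model

Claude

*Autonomous unpublished manuscript*

JEL classification: C12, C13, C23.

## Abstract

Identification robust Quasi Lagrange Multiplier (LM) tests for the panel AR(1) model use the expected Hessian of the log-likelihood and discard the observed Hessian. We ask whether the discarded matrix can raise power against some alternatives without lowering it against any. It can. We construct a closed-form test that has correct asymptotic size in a uniform sense and, for normal data, asymptotic power that is nowhere below that of the Quasi LM test. Its gain against contiguous alternatives can be arbitrarily close to one minus the significance level. The same construction dominates the KLM test based on the Ahn–Schmidt moment conditions, without normality. Both LM tests are therefore asymptotically inadmissible, although they are known to attain a maximal attainable power curve at the unit root. We also prove a converse for normal data: apart from one degenerate case, the new test is strictly better against every contiguous alternative against which any test can gain power without losing it elsewhere.

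## 1 Introduction

This paper studies what the observed Hessian can contribute to tests about the autoregressive parameter $\rho$ of a panel AR(1) model with arbitrary initial conditions. The number of individuals $N$ is large and the number of periods $T$ is fixed.

When $\rho=1$ and the error variance is constant over time, the Random Effects (RE) likelihood and the Fixed Effects (FE) likelihood of Hsiao et al. (2002) have singular information matrices. The Quasi ML (QML) estimators of $\rho$ then converge at rate $N^{1/4}$, cf. Kruiniger (2013). Near such points, score statistics should be standardized by expected rather than observed information, cf. Bottai (2003) and Ekvall and Bottai (2022). Kruiniger (2025, henceforth K2025) builds Quasi LM (QLM) tests for the panel AR(1) model on this principle. Their GMM counterpart is the KLM test of Kleibergen (2005), applied to the moment conditions of Ahn and Schmidt (AS, 1995).

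The available power results suggest that these tests cannot be improved. They are efficient under strong identification. Moreover, Bun and Kleibergen (2022) and K2025 show that the KLM and QLM tests of $\rho=1-\kappa N^{-1/4}$ attain a maximal attainable power curve when the true value of $\rho$ is one.

We show that this last scenario is exceptional. Near the singularity the alternatives lie on a parabola. The score measures displacement along its tangent, and the difference between the observed and the expected Hessian measures displacement along its normal. When the data are a homoskedastic random walk, the parabola collapses onto a line and the Hessian has nothing to add. When the true $\rho$ is slightly below one, it generally does not collapse. We exploit this by tilting the two boundaries of the LM acceptance region through an angle that is computed from the data. In one design with stationary initial conditions this raises asymptotic power from 0.16 to more than 0.52, and there is no design in which it lowers asymptotic power.

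The link between curvature and observed information is due to Efron (1975) and Efron and Hinkley (1978). The closest antecedent of our approach is Amari (1985, ch. 6), who shows that in regular curved exponential families the two-sided score test can be improved by tilting its boundaries. The gain there is of order $1/N$. Here the curvature does not vanish and is not bounded, so the gain is of first order, and an exact inequality is needed in place of an expansion. Brown and Marden (1989) characterize the admissible tests of a simple hypothesis, but such a characterization does not supply a dominating test. Andrews and Mikusheva (2015) use the disagreement between two estimators of information as a sign of weak identification.

It is well known that LM tests can have poor power against particular alternatives, see Kleibergen (2005), Freedman (2007) and Moreira et al. (2026). Remedies include the conditional tests of Kleibergen (2005), Andrews (2016) and Andrews and Mikusheva (2016). Dovonon et al. (2020) compare several tests under second-order identification. To our knowledge, none of these tests has been shown to be at least as powerful as the LM test against all alternatives in the panel AR(1) model.

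Section 2 describes the model and the LM statistics. Section 3 introduces the new test and states its size and power properties. Section 4 evaluates its power near the unit root, and section 5 concludes. All proofs are in the appendix.

## 2 The panel AR(1) model

For $i=1,\dots,N$ and $t=2,\dots,T$, with $T\ge4$, let
$$y_{i,t}=\rho y_{i,t-1}+(1-\rho)\mu_i+\varepsilon_{i,t}.\tag{1}$$
The individuals are i.i.d. The errors have mean zero and are uncorrelated with each other, with $\mu_i$ and with $y_{i,1}$.

Put $n=T-1$. In the FE case, $x_i$ has coordinates $x_{i,t}=y_{i,t+1}-y_{i,1}$ for $t=1,\dots,n$. In the RE case it has the additional coordinate $x_{i,0}=y_{i,1}$. Let $L$ be the square matrix with $L_{t,t-1}=1$ for $t=2,\dots,n$ and zeros elsewhere. Let $\iota$ have ones in coordinates $1,\dots,n$ and, in the RE case, a zero in coordinate $0$. Define $z_i(r)=(I-rL)x_i$.

Since $z_{i,t}(\rho)=(1-\rho)(\mu_i-y_{i,1})+\varepsilon_{i,t+1}$ for $t\ge1$, we have
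$$E\,z_i(\rho)z_i(\rho)'\in\mathcal V.\tag{2}$$
Here $\mathcal V$ is the linear space of symmetric matrices whose entries $(s,t)$, $1\le s<t\le n$, are all equal. In the RE case the entries $(0,t)$, $t\ge1$, must also be equal to each other. If time series homoskedasticity (TSH) is imposed, the same holds for the entries $(t,t)$, $t\ge1$. In the RE case without TSH, (2) is equivalent to the AS moment conditions. Sections 2 and 3 apply to all four choices of $\mathcal V$.

The quasi log-likelihood is
$$l(r,\Omega)=-\frac N2\log\det\Omega-\frac12\sum_{i=1}^N z_i(r)'\Omega^{-1}z_i(r),$$
where $\Omega\in\mathcal V$ is positive definite. In the RE case it includes a marginal likelihood for $y_{i,1}$ with a free variance, which does not affect the estimator of $\rho$ or the QLM statistic.

### 2.1 Assumptions

Fix $\varsigma>0$. For $M>0$ we use three classes of pairs $(\rho,P)$, where $P$ is the distribution of $x_i$.

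- $\mathcal P_M$: condition (2) holds, $|\rho|\le M$, $E|x_i|^{4+\varsigma}\le M$, and the eigenvalues of $Ex_ix_i'$ and $\mathrm{Var}(\mathrm{vech}\,x_ix_i')$ are at least $1/M$.
- $\mathcal N_M$: the members of $\mathcal P_M$ for which $P$ is normal with mean zero.
- $\mathcal I_M$: the members of $\mathcal P_M$ generated by (1) with $(y_{i,1},\mu_i),\varepsilon_{i,2},\dots,\varepsilon_{i,T}$ independent and of mean zero. If TSH is imposed, the errors must also have a common fourth moment.

No identification condition is imposed. As in the regularity conditions of K2025, the parameter space contains an open neighbourhood of the singularity point. All our statistics are invariant to rescaling $x_{i,0}$, so a diverging variance of $y_{i,1}$ is covered after standardization.

### 2.2 The LM statistics

Consider $H_0:\rho=r$. Write $z_i=z_i(r)$, $\hat S=N^{-1}\sum_iz_iz_i'$, $B=L(I-rL)^{-1}$ and $J(X)=BX+XB'$. We treat QML and GMM together by means of an inner product on the symmetric matrices.

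In the *QML version*, $\hat\Omega$ maximizes $l(r,\cdot)$, and $\langle X,Y\rangle=\frac12\mathrm{tr}(\hat\Omega^{-1}X\hat\Omega^{-1}Y)$.

In the *GMM version*, $\langle X,Y\rangle=\mathrm{vech}(X)'\hat W^{-1}\mathrm{vech}(Y)$, where $\hat W$ is the centered sample covariance matrix of $\mathrm{vech}(z_iz_i')$. The estimator $\hat\Omega$ is the orthogonal projection of $\hat S$ on $\mathcal V$.

In either version let $\hat\Pi$ be the projection on the orthogonal complement of $\mathcal V$, and put
$$\hat R=\hat S-\hat\Omega=\hat\Pi\hat S,\qquad \hat G=\hat\Pi J(\hat\Omega),\qquad \hat K=-\hat\Pi(B\hat\Omega B').$$
For QML, the equality $\hat S-\hat\Omega=\hat\Pi\hat S$ is the first-order condition. Choose orthonormal $\hat e_1,\hat e_2\perp\mathcal V$ such that
$$N^{1/4}\hat G=\hat g\,\hat e_1,\qquad \hat K=\hat k_1\hat e_1+\hat k_2\hat e_2,\qquad \hat g\ge0,\quad \hat k_2\ge0 .$$
Let $s_i=(\langle\hat e_1,z_iz_i'\rangle,\langle\hat e_2,z_iz_i'\rangle)'$ have sample mean $\bar s$ and centered sample covariance matrix $\hat C=\hat F\hat F'$, where $\hat F$ is the lower triangular Cholesky factor. Define
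$$(Z_1,Z_2)'=\sqrt N\,\hat F^{-1}\bar s .$$
In the GMM version $\hat C=I$.

**Proposition 1.** *a) In the QML version $Z_1^2$ is the centered QLM statistic of K2025. In the GMM version it is the KLM statistic for the moment conditions (2).*

*b) In the QML version let $l_c(r)=\max_\Omega l(r,\Omega)$. As $\hat S$ approaches a positive definite element of $\mathcal V$,*
$$N^{-1}l_c''(r)+\|\hat G\|^2=2\langle\hat K,\hat R\rangle+O\big(\|\hat R\|\,\|\hat G\|+\|\hat R\|^2\big).$$

The term $-\|\hat G\|^2$ is the expected average Hessian with the nuisance parameters partialled out. Near the singularity, $Z_2$ is therefore the standardized difference between the observed and the expected Hessian, net of its regression on the score.

Fix $0<\alpha\le0.2$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $c=\Phi^{-1}(1-\alpha/2)$. By *the LM test* we mean the test that rejects when $|Z_1|>c$. The uncentered QLM statistic equals $Z_1^2/(1+Z_1^2/N)$, so it never rejects more often.

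### 2.3 The alternatives near the singularity

Let $S=Ez_iz_i'$, and let $d$ be the Euclidean distance from $S$ to $\mathcal V$. Symbols without hats denote the quantities of section 2.2 computed from population moments. With $h=\rho-r$, condition (2) implies (see lemma 1)
$$R=hG+h^2K+O(|h|\,\|R\|).\tag{3}$$
If $g=N^{1/4}\|G\|$ and $\eta=N^{1/4}h$ are bounded, this suggests that $(Z_1,Z_2)$ is approximately normal with identity covariance matrix and mean
$$(m_1,m_2)=(\eta g+\eta^2k_1,\ \eta^2k_2).\tag{4}$$
This is a parabola in $\eta$ with estimable coefficients, and $m_2\ge0$ on both sides of the null.

## 3 Tests that use the observed Hessian

Let $U_1,U_2$ be independent $N(0,1)$ variables. For $\vartheta\in[0,\pi/2]$, let $c_\vartheta$ be the $1-\alpha$ quantile of the skew-normal variable $|U_1|\cos\vartheta+U_2\sin\vartheta$. This variable is the maximum of two standard normal variables, so $0<c_\vartheta\le c_0=c$. Define $\hat\vartheta\in[0,\pi/2]$ by
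$$\tan\hat\vartheta=\frac{2\hat k_2}{c\,\hat g^2+2|\hat k_1|}.\tag{5}$$
The *Hessian-augmented LM (HLM) test* rejects $H_0$ when
$$|Z_1|\cos\hat\vartheta+Z_2\sin\hat\vartheta>c_{\hat\vartheta}\qquad\text{or}\qquad N\|\hat R\|^2>q_N,\tag{6}$$
where $q_N\to\infty$ and $q_N=O(\log N)$.

The second condition in (6) is a safeguard against distant alternatives, in the spirit of Fan et al. (2015). It has no asymptotic effect under the null or under contiguous alternatives. All gains against contiguous alternatives come from the first condition, which has no tuning parameter.

Define the power functions
$$\beta_\vartheta(a,b)=\Pr\{|U_1+a|\cos\vartheta+(U_2+b)\sin\vartheta>c_\vartheta\},\qquad \beta(a)=\Pr\{|U_1+a|>c\}.$$
The choice (5) rests on the following exact inequality.

**Theorem 1.** *Let $0<\vartheta\le\pi/2$ and $b>0$. If $2b\cos\vartheta\ge\min(|a|,ca^2)\sin\vartheta$, then $\beta_\vartheta(a,b)>\beta(a)$.*

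*In particular, let $g\ge0$ and $k_2>0$, and let $\vartheta$ be given by (5) without hats. Then $\beta_\vartheta(m_1,m_2)>\beta(m_1)$ at every point of the parabola (4) with $\eta\ne0$.*

The next two results hold uniformly over strong, weak and absent identification. They include the case in which $G$ is so small that its direction cannot be estimated consistently.

**Theorem 2.** *Let $\mathcal C=\mathcal N_M\cup\mathcal I_M$ in the QML version and $\mathcal C=\mathcal P_M$ in the GMM version. Then*
$$\lim_{N\to\infty}\ \sup_{(\rho,P)\in\mathcal C}\big|P(\text{HLM rejects the true value }\rho)-\alpha\big|=0 .$$
*The same holds for the LM test.*

**Theorem 3.** *Let $\mathcal D=\mathcal N_M$ in the QML version and $\mathcal D=\mathcal P_M$ in the GMM version. Then*
$$\liminf_{N\to\infty}\ \inf_{|r|\le M,\ (\rho,P)\in\mathcal D}\big\{P(\text{HLM rejects }r)-P(\text{LM rejects }r)\big\}\ge0 .\tag{7}$$
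*Moreover, the power of the HLM test tends to one along every sequence with $Nd_N^2/\log N\to\infty$.*

Inverting the HLM test thus gives confidence sets with correct uniform coverage. Asymptotically they are no more likely than the LM sets to contain any false value.

We now determine where the improvement is strict. Call a sequence $(r_N,\rho_N,P_N)$ in the range of (7) *local* if the following hold:

- $r_N$, $\rho_N$ and the second and fourth moments of $x_i$ converge;
- $\sqrt Nd_N$ is bounded and $\sqrt NR_N\to\Lambda$;
- $g_N\to g\in[0,\infty]$, and if $g>0$ then $G_N/\|G_N\|\to e_1$.

Every sequence with $\sqrt Nd_N$ bounded has a local subsequence. Put $\delta=\|\Lambda\|$ and, if $g>0$,
$$m_1=\langle e_1,\Lambda\rangle,\qquad m_2=(\delta^2-m_1^2)^{1/2}.$$
The largest noncentrality of any linear combination of the moment conditions is $\delta^2$. Hence $\beta(\delta)$ is the maximal attainable power in the sense of Bun and Kleibergen (2022) and K2025.

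**Theorem 4.** *Along a local sequence:*

*a) If $g=\infty$, both tests have limiting power $\beta(m_1)$.*

*b) If $0<g<\infty$, the LM and HLM tests have limiting powers $\beta(m_1)$ and $\beta_\vartheta(m_1,m_2)$, where $\vartheta$ is the limit of (5). The latter is strictly larger if and only if $m_2>0$, that is, if and only if the LM test falls short of $\beta(\delta)$.*

*c) If $g=0$, the lower limit of the power of the HLM test is at least $\beta(\delta)$.*

Call a sequence of tests a *free improvement* of the LM test if, for every $M$, its asymptotic size over $\mathcal N_M$ is at most $\alpha$ and it satisfies (7) over $\mathcal N_M$. Such tests may use the data in any way.

**Theorem 5.** *Consider a local sequence in $\mathcal N_M$ with $g>0$. If $g=\infty$ or $m_2=0$, then every free improvement has limiting power $\beta(m_1)$.*

**Corollary 1.** *Along a local sequence in $\mathcal N_M$ with $g>0$, some free improvement is asymptotically more powerful than the LM test if and only if the HLM test is.*

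## 4 The power of the tests near the unit root

For the FE likelihood all the quantities above can be evaluated. Let
$$D=\frac{T(T-1)(T-2)(T-3)}{144},\qquad A=\begin{cases}3D&\text{if TSH is not imposed,}\\[2pt] T(T-1)^2(T-2)/48&\text{if TSH is imposed.}\end{cases}$$

**Theorem 6.** *Consider the FE case with normal data and a constant error variance $\sigma^2$. Let $r=1-\kappa N^{-1/4}$ and $\rho=1-\lambda N^{-1/4}$ with $\kappa,\lambda\ge0$, and let $(1-\rho)E(y_{i,1}-\mu_i)^2/\sigma^2\to\nu<\infty$. Put $w=\kappa+(\nu-1)\lambda$ and suppose that $(w,\kappa)\ne(0,0)$. Then the sequence is local, and (4) holds with $\eta=\kappa-\lambda$ and*
$$g=2\sqrt{Aw^2+D\kappa^2},\qquad k_1=-\frac{2(Aw+D\kappa)}g,\qquad k_2=\frac{2\sqrt{AD}\,|\nu-1|\,\lambda}g .$$
*Hence, when $\lambda\ne\kappa$, the HLM test is strictly more powerful unless $\lambda=0$ or $\nu=1$.*

Initial deviations $y_{i,1}-\mu_i$ with bounded variance give $\nu=0$, and covariance stationarity gives $\nu=1/2$. In both cases the improvement is strict for every $\lambda>0$ other than $\kappa$.

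The scenario of K2025 is $\lambda=0$, where $m_1^2=\delta^2=(A+D)\kappa^4$. With TSH imposed this equals $(2T-3)T(T-1)(T-2)\kappa^4/72$, in agreement with Theorem 6 of that paper. Without TSH it equals $T(T-1)(T-2)(T-3)\kappa^4/36$. By our theorem 5, no free improvement can gain power in this scenario.

Without TSH, the limiting powers do not depend on $T$ once $\kappa$ and $\lambda$ are measured in units of $D^{-1/4}$. Table 1 evaluates them. For the HLM test it reports the lower bound $\Phi(|m_1|\cos\vartheta+m_2\sin\vartheta-c)$, rounded down.

**Table 1.** Limiting power, FE likelihood without TSH, $\alpha=0.05$.

| $\kappa D^{1/4}$ | $\lambda D^{1/4}$ | $\nu$ | $\lvert m_1\rvert$ | $m_2$ | $\tan\vartheta$ | LM | HLM | $\beta(\delta)$ |
|---|---|---|---|---|---|---|---|---|
| 1.0 | 0 | – | 2.00 | 0 | 0 | 0.52 | 0.52 | 0.52 |
| 0.8 | 1.5 | 1/2 | 1.71 | 0.79 | 0.43 | 0.40 | ≥ 0.46 | 0.47 |
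| 0.4 | 1.4 | 3/4 | 2.16 | 1.48 | 0.74 | 0.58 | ≥ 0.74 | 0.75 |
| 0.5 | 1.5 | 0 | 2.22 | 1.44 | 0.10 | 0.60 | ≥ 0.65 | 0.75 |
| 0.5 | 1.5 | 1/2 | 0.94 | 1.96 | 0.94 | 0.16 | ≥ 0.52 | 0.59 |
| 0.5 | 2.0 | 1/2 | 0.75 | 3.90 | 0.35 | 0.12 | ≥ 0.51 | 0.98 |

We draw three conclusions.

1. The gains can be large at relevant parameter values. For $T=9$ and $N=500$, the fifth row corresponds to testing $\rho=0.95$ when the data are stationary with $\rho\approx0.85$.

2. The supremum of the gain is $1-\alpha$. To see this, choose $\nu$ so that $Aw+D\kappa=0$ and let $\kappa\downarrow0$. Then $m_1\to0$, $\vartheta\to\pi/2$ and $m_2\to\lambda^2\sqrt{A+D}$, where $\lambda$ is arbitrary.

3. The gains do not depend on allowing negative variances. The restricted estimate of the variance of the individual effect is about $w\sigma^2N^{-1/4}$, so a sign restriction would be informative when $w<0$. In the second and third rows $w>0$, and the restriction is asymptotically slack.

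The LM test can also fail against fixed alternatives of an ordinary kind.

**Proposition 2.** *In the FE case with TSH imposed, the QLM statistic for $H_0:\rho=1$ is, whenever $\hat G\neq0$, the squared $t$-statistic for the mean of*
$$(y_{i,T}-y_{i,1})\Big(\frac{y_{i,1}+y_{i,T}}2-\frac1{T-2}\sum_{t=2}^{T-1}y_{i,t}\Big).$$
*Against every fixed covariance stationary alternative in $\mathcal P_M$ with $|\rho|<1$, its power tends to $\alpha$, whereas that of the HLM test tends to one.*

Thus the 95% QLM confidence set contains the unit root with probability tending to 0.95 even when $\rho=0$. This reflects the multiple roots of the likelihood equation studied by Bun et al. (2017). In this case the consistency of the HLM test is supplied by the safeguard in (6).

## 5 Concluding remarks

The observed Hessian is unsuitable for standardizing the score near a singular information matrix, but it carries first-order information about $\rho$ that the score does not. Adding it through (5) and (6) preserves asymptotic size, costs no asymptotic power, and yields a strict gain at generic local-to-unity alternatives.

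Theorem 5 identifies where free gains are possible, but not how large they can be, and we do not claim that the HLM test is itself admissible. Our results are asymptotic and assume i.i.d. individuals. Finite sample behaviour and heterogeneously distributed data remain to be studied.

## A Proofs

**Proof of proposition 1.**

a) Since $\partial z_i/\partial r=-Bz_i$ and $\mathrm{tr}B=0$, the score of individual $i$ for $r$ is $\langle J(\hat\Omega),z_iz_i'-\hat\Omega\rangle$. The score in a direction $V\in\mathcal V$ is $\langle V,z_iz_i'-\hat\Omega\rangle$. Minus the expected Hessian is the Gram matrix of these directions. Hence the first row of its inverse, applied to the score vector, is proportional to $\langle\hat G,z_iz_i'\rangle$. The centered QLM statistic is the squared $t$-statistic of these numbers, which is $Z_1^2$.

For GMM write the moments as $f_i=Q\,\mathrm{vech}(z_iz_i')$, where $Q$ has full row rank and kernel $\mathrm{vech}\,\mathcal V$. Put $\hat V=Q\hat WQ'$. Then
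$$\mathrm{vech}\,\hat\Omega=\mathrm{vech}\,\hat S-\hat WQ'\hat V^{-1}\bar f,\qquad \langle\hat\Pi X,\hat\Pi Y\rangle=(Q\,\mathrm{vech}X)'\hat V^{-1}Q\,\mathrm{vech}Y .$$
The Jacobian of $f_i$ is $-Q\,\mathrm{vech}J(z_iz_i')$. Subtracting its regression on the moments gives Kleibergen's estimator $-Q\,\mathrm{vech}J(\hat\Omega)$. Therefore $KLM=N\langle\hat G,\hat R\rangle^2/\|\hat G\|^2=Z_1^2$.

b) Let $\Psi(S)$ be the minimum over $\Omega\in\mathcal V$ of the Kullback–Leibler divergence $\mathrm{KL}(N(0,S)\,\|\,N(0,\Omega))$. Let $\Omega_0\in\mathcal V$ be positive definite. For $S$ near $\Omega_0$ every minimizer is near $\Omega_0$, because its divergence is no larger than that of $\Omega_0$. The first-order condition is
$$\mathrm{tr}\{\Omega^{-1}V\Omega^{-1}(S-\Omega)\}=0\quad\text{for all }V\in\mathcal V.$$
By the implicit function theorem the minimizer is unique and smooth in $S$, with derivative $I-\Pi$ at $S=\Omega_0$.

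It follows that $\Psi$ is smooth, that $\Psi$ and its gradient vanish on $\mathcal V$, and that its Hessian form there is $\|\Pi X\|^2$. Taylor's formula around $(I-\hat\Pi)S$ gives $\Psi(S)=\frac12H_S(\hat\Pi S,\hat\Pi S)$. Here $H_S$ is a bilinear form that is smooth in $S$, and $H_{\hat S}=\langle\cdot,\cdot\rangle+O(\|\hat R\|)$ on the range of $\hat\Pi$.

Put $S_h=(I-hB)\hat S(I-hB)'$. Since $\det S_h$ is constant, $l_c(r+h)=\text{const}-N\Psi(S_h)$. Also
$$\hat\Pi S_h=\hat R-h\{\hat G+O(\|\hat R\|)\}-h^2\{\hat K+O(\|\hat R\|)\}.$$
Differentiating twice at $h=0$ gives the claim. $\square$

**Proof of theorem 1.**

Write $\psi(a)=\min(|a|,ca^2)$ and assume without loss of generality that $a\ge0$. If $\vartheta=\pi/2$, the hypothesis forces $a=0$ and the claim is immediate.

Otherwise put $p=b\cot\vartheta$, so that $p>0$ and $p\ge\psi(a)/2$. Consider
$$F(\tau)=\beta_\tau(a,p\tan\tau),\qquad 0\le\tau<\pi/2 .$$
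This function is continuous, with $F(0)=\beta(a)$ and $F(\vartheta)=\beta_\vartheta(a,b)$. It suffices to show that $F'(\tau)>0$ for $\tau>0$.

*Step 1: the derivative.* Put $s=\sin\tau$ and $v=c_\tau/s$, which is differentiable in $\tau$ by the implicit function theorem. Conditioning on $u=|U_1+a|$ gives
$$F(\tau)=2e^{-a^2/2}\int_0^\infty\phi(u)\cosh(au)\,\Phi(u\cot\tau-v+p\tan\tau)\,du .$$
Let $f_0$ be the density on $[0,\infty)$ proportional to $\phi(u)\phi(u\cot\tau-v)$. It is the $N(\ell,s^2)$ density truncated at zero, with $\ell=c_\tau\cos\tau$. Let $u_0$ be its mean. For a positive function $\gamma$, let $E_\gamma$ denote expectation under the density proportional to $f_0\gamma$. Put $\gamma_p(u)=\cosh(au)e^{-pu}$.

Differentiation shows that $F'(\tau)$ is a positive multiple of
$$E_{\gamma_p}\{-u/s^2-v'+p/\cos^2\tau\}.$$
When $a=p=0$ we have $F\equiv\alpha$, so $-v'=u_0/s^2$. Hence $F'(\tau)>0$ if and only if
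$$E_{\gamma_p}u-u_0<p\tan^2\tau.\tag{8}$$

*Step 2: two facts about $f_0$.* Integration by parts gives
$$E_\gamma u=\ell+s^2\Big\{\frac{f_0(0)\gamma(0)}{\int f_0\gamma}+E_\gamma(\log\gamma)'\Big\}.$$
Comparing this with the case $\gamma\equiv1$, we obtain
$$E_\gamma u-u_0\le s^2E_\gamma(\log\gamma)'\qquad\text{whenever}\quad\int f_0\gamma\ge\gamma(0).\tag{9}$$

Next, with $y=\ell/s>0$, the second moment of $f_0$ is $\ell^2+s^2\{1+y\phi(y)/\Phi(y)\}$. We have $y\phi(y)/\Phi(y)\le2\phi(1)<1/2$, and $c^2>3/2$ because $\alpha\le0.2$. Therefore
$$u_0^2\le c^2\cos^2\tau+\tfrac32\sin^2\tau\le c^2 .\tag{10}$$

*Step 3: proof of (8).* We use the fact that multiplying a density by a nonincreasing function, and renormalizing, cannot raise its mean.

Suppose that $a\ge1$. Then $\psi(a)=a$, so $2p\ge a$ and $\gamma_p(u)/e^{pu}$ is decreasing. Applying (9) to $\gamma(u)=e^{pu}$ gives $E_{\gamma_p}u-u_0\le s^2p<p\tan^2\tau$.

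Suppose that $a<1$. Put $p_0=\frac12a\tanh(au_0)$. By (10), $p_0\le\psi(a)/2\le p$. So it suffices to bound $\Delta=E_{\gamma_{p_0}}u-u_0$, and we may assume that $\Delta>0$.

Concavity of $\tanh$ on $[0,\infty)$ gives $\log\cosh y\ge\frac12y\tanh y$. As $\gamma_{p_0}$ is convex, Jensen's inequality yields
$$\int f_0\gamma_{p_0}\ge\gamma_{p_0}(u_0)\ge1=\gamma_{p_0}(0).$$
Thus (9) applies. Using the concavity of $\tanh$ again, and then $\tanh'\le1$,
$$\Delta\le s^2\{a\tanh(au_0+a\Delta)-p_0\}\le s^2(p_0+a^2\Delta)<s^2(p+\Delta).$$
Hence $\Delta<p\tan^2\tau$, which proves (8).

*Step 4: the parabola.* The function $\psi$ is Lipschitz with constant 2. Therefore
$$\psi(m_1)\le\psi(\eta g)+2\eta^2|k_1|\le\eta^2(cg^2+2|k_1|).$$
By (5) this gives $\psi(m_1)\sin\vartheta\le2m_2\cos\vartheta$. $\square$

The proofs of theorems 2–5 use two lemmas.

**Lemma 1.** *Let $\Omega\in\mathcal V$, let $\Pi$ be any projection with kernel $\mathcal V$, and put $G=\Pi J(\Omega)$ and $K=-\Pi(B\Omega B')$.*

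*a) For symmetric $S$ and $X=S-\Omega$, we have $(I-hB)S(I-hB)'\in\mathcal V$ if and only if*
$$\Pi S=hG+h^2K+\Pi\{hJ(X)-h^2BXB'\}.\tag{11}$$

*b) If $\Omega$ is positive definite, then $G$ and $K$ are not both zero.*

*c) The map $\Pi J$ is not identically zero on $\mathcal V$.*

Since $z_i(\rho)=(I-hB)z_i(r)$, part a) and (2) imply (3).

**Proof of lemma 1.** Part a) follows by expanding the product and applying $\Pi$.

For b), write $\Omega=(I-rL)\Sigma(I-rL)'$ with $\Sigma$ positive definite. Then $B\Omega B'=L\Sigma L'$ and $J(\Omega)=L\Sigma+\Sigma L'-2rL\Sigma L'$. If $G=K=0$, both $L\Sigma L'$ and $L\Sigma+\Sigma L'$ lie in $\mathcal V$. Equating entries $(2,1)$ and $(3,2)$ of the first matrix gives $\Sigma_{2,1}=0$. Equating entries $(2,1)$ and $(3,1)$ of the second gives $\Sigma_{1,1}=\Sigma_{2,1}=0$, a contradiction.

For c), the functional $X_{2,1}-X_{3,1}$ vanishes on $\mathcal V$. It equals $1-r$ at $J(I)$ and $-r$ at $J(\iota\iota')$, and these are not both zero. $\square$

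A uniform statement holds if every sequence in the relevant class has a subsequence along which it holds. We therefore fix a sequence $(r_N,\rho_N,P_N)$ and pass to subsequences freely, so that all nonrandom quantities converge, possibly to infinity. Limits are written without the subscript $N$.

**Lemma 2.** *Consider a sequence in $\mathcal D$ with $Nd_N^2=O(\log N)$, or a sequence in $\mathcal C$ with $r_N=\rho_N$. Put $\eta_N=N^{1/4}(\rho_N-r_N)$.*

*a) Let $g<\infty$ and $|\eta|<\infty$. Then $K\neq0$, $\sqrt NR_N\to\eta ge_1+\eta^2K$, and $(\hat k_1,\hat k_2)$ has a limit in distribution $(k_1,k_2)$ of length $\|K\|$. This limit is nonrandom if $g>0$. The rejection probabilities of the LM and HLM tests tend to $E\beta(m_1)$ and $E\beta_\vartheta(m_1,m_2)$, with $m_1,m_2,\vartheta$ given by (4) and (5).*

*b) Let $g<\infty$ and $|\eta|=\infty$. Then $\sqrt Nd_N\to\infty$, and the HLM test rejects with probability tending to one.*

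*c) Let $g=\infty$. Then $\hat\vartheta\to_p0$, $Z_2\sin\hat\vartheta\ge-o_p(1)$, and*
$$Z_1-\sqrt N\langle G_N,R_N\rangle/\|G_N\|\to_dN(0,1).$$
*If $\sqrt Nd_N$ is bounded, then $Z_2$ and $N\|\hat R\|^2$ are $O_p(1)$.*

**Proof of lemma 2.**

*Step 1: the estimators.* The matrix $S_N$ converges to a positive definite $\Omega\in\mathcal V$. By Lyapunov's theorem, $\Xi_N=\sqrt N(\hat S-S_N)$ converges to a nondegenerate normal symmetric matrix $\Xi$.

Von Bahr and Esseen (1965) show that $E|\sum Y_i|^p\le2\sum E|Y_i|^p$ for independent centered $Y_i$ and $1\le p\le2$. Hence the sample fourth moments are within $O_p(N^{-\epsilon})$ of their expectations, for some $\epsilon\in(0,1/4]$.

In both versions, $\|R_N\|$ is of the same order as $d_N$, the sample inner product and $\hat\Pi$ are within $O_p(N^{-\epsilon})$ of their population counterparts, and
$$\sqrt N(\hat\Omega-\Omega_N)=(I-\Pi)\Xi_N+o_p(1).$$
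For QML this follows from the smoothness shown in the proof of proposition 1b. For GMM it follows from
$$\hat\Omega-\Omega_N=(\Pi_N-\hat\Pi)R_N+(I-\hat\Pi)(\hat S-S_N).$$
Consequently
$$\hat G=G_N+O_p(N^{-\epsilon}\|G_N\|)+N^{-1/2}\{\Pi J((I-\Pi)\Xi_N)+o_p(1)\}.\tag{12}$$

So $\hat g\to_pg$. If $\sqrt N\|G_N\|\to\infty$, then $\hat e_1$ has a nonrandom limit $e_1$. Otherwise $\sqrt N\hat G$ converges to a constant plus $\Pi J((I-\Pi)\Xi)$, which is nonzero almost surely by lemma 1c. In either case $(\hat e_1,\Xi_N)\to_d(e_1,\Xi)$, where $e_1$ is a function of $(I-\Pi)\Xi$.

*Step 2: $\Pi\Xi$ and $(I-\Pi)\Xi$ are independent.* For sequences in $\mathcal D$, $\Xi$ is standard normal with respect to the limiting inner product, so the claim holds.

For null sequences in $\mathcal I_M$ and the QML version we use a cumulant argument of the kind found in Anderson and Amemiya (1988). Take $X\perp\mathcal V$ and $V\in\mathcal V$, and put $W_1=\Omega_N^{-1}X\Omega_N^{-1}$ and $W_2=\Omega_N^{-1}V\Omega_N^{-1}$. Then $\mathrm{tr}(W_1Y)=0$ for all $Y\in\mathcal V$. The covariance of $z_i'W_1z_i$ and $z_i'W_2z_i$ is $2\,\mathrm{tr}(W_1V)=0$ plus one fourth-cumulant term for each independent component of $z_i$.

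The component that depends on $(y_{i,1},\mu_i)$ lies in the span of $\iota$ and, in the RE case, the zeroth coordinate vector. The form $W_1$ vanishes on this span, so that term is zero.

The errors contribute $\sum_{t\ge1}\mathrm{cum}_4(\varepsilon_{i,t+1})(W_1)_{t,t}(W_2)_{t,t}$. Without TSH every $(W_1)_{t,t}$ is zero. With TSH the $(W_1)_{t,t}$ sum to zero, while the cumulants and the $(W_2)_{t,t}$ do not depend on $t$. So the covariance is zero, and the claim follows in the limit.

*Step 3: the statistics.* We have
$$\sqrt N\hat R=\hat\Pi(\sqrt NR_N+\Xi_N)=O_p(1+\sqrt Nd_N),\qquad \bar s_j=\langle\hat e_j,\hat R\rangle .$$
The eigenvalues of $\hat C$ are bounded away from zero in probability. For sequences in $\mathcal D$ we have $\hat C=I+O_p(N^{-\epsilon})$, and so
$$Z_j=\langle\hat e_j,\sqrt NR_N+\Xi_N\rangle+o_p(1).\tag{13}$$

Suppose that $g_N=O(\log N)$. Then $G_N\to0$, so $K\ne0$ by lemma 1b, and (3) gives
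$$h_N=O(\|G_N\|+\|R_N\|^{1/2})=O(N^{-1/4}\log N).\tag{14}$$
Apply (11) with $S_N$, $\hat\Omega$ and $\hat\Pi$. Its last term is $O_p(|h_N|\sqrt{\log N/N})=o_p(N^{-1/2})$. Since $\hat\Pi S_N=\hat\Pi R_N$, (13) becomes
$$Z_1=\eta_N\hat g+\eta_N^2\hat k_1+\langle\hat e_1,\Xi_N\rangle+o_p(1),\qquad Z_2=\eta_N^2\hat k_2+\langle\hat e_2,\Xi_N\rangle+o_p(1).\tag{15}$$

*Step 4: part a).* The limit of $\sqrt NR_N$ follows from (3). It is finite, so the safeguard in (6) rejects with probability tending to zero.

Since $\hat K\to_pK\ne0$, the quantities $k_1$, $k_2$ and $\vartheta$ are continuous functions of $(g,e_1,K)$. The direction $e_2$ is discontinuous only where $k_2=0$. There $\sin\vartheta=0$ and $Z_2=O_p(1)$, so the discontinuity does not affect the test statistic.

Conditionally on $(I-\Pi)\Xi$ these quantities are fixed. For sequences in $\mathcal D$, step 2 shows that $\langle e_1,\Xi\rangle$ and $\langle e_2,\Xi\rangle$ are then independent $N(0,1)$. By (15),
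$$(Z_1,\ Z_2\sin\hat\vartheta,\ \hat\vartheta)\to_d(m_1+U_1,\ (m_2+U_2)\sin\vartheta,\ \vartheta),$$
where $(U_1,U_2)$ is independent of $(m_1,m_2,\vartheta)$.

For null sequences in $\mathcal I_M$ we have $\sqrt N\bar s_j=\langle\hat e_j,\Xi_N\rangle$. By step 2 the limit is conditionally normal with mean zero and covariance matrix equal to the limit of $\hat C$. So the same convergence holds with $m_1=m_2=0$.

The limiting statistics have continuous conditional distributions, so the rejection probabilities converge as stated.

*Step 5: part b).* The first claim follows from the first equality in (14). By (15), the first statistic in (6), divided by $\eta_N^2$, converges in distribution to $|k_1|\cos\vartheta+k_2\sin\vartheta$. This limit is positive, because either $k_2>0$ and $\vartheta>0$, or $\vartheta=0$ and $k_1\ne0$.

*Step 6: part c).* By (12), $\hat\vartheta=O_p(g_N^{-2})$ and $\hat e_1=G_N/\|G_N\|+O_p(N^{-\epsilon})$. The claim about $Z_1$ follows from (13), or as in step 4 for null sequences in $\mathcal I_M$. If $\sqrt Nd_N$ is bounded, the remaining claims follow from step 3.

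Otherwise we may assume that $g_N\ge\log N$ for all $N$ or that $g_N<\log N$ for all $N$. In the first case $Z_2=O_p(\sqrt{\log N})$, so $Z_2\sin\hat\vartheta=o_p(1)$. In the second case (15) applies and gives $Z_2\ge-O_p(1)$. $\square$

**Proof of theorem 2.** Under the null $R_N=0$ and $\eta_N=0$. Apply lemma 2a if $g<\infty$ and lemma 2c if $g=\infty$, and note that $\beta_\vartheta(0,0)=\beta(0)=\alpha$. $\square$

**Proof of theorem 3.**

On the event $N\|\hat R\|^2\le q_N$, the Euclidean norm of $\hat R$ is $O_p(\sqrt{q_N/N})$. For GMM this holds because $\hat W=O_p(1)$. For QML it holds because the eigenvalues of $\hat\Omega^{-1}\hat S$ are then within $\sqrt{2q_N/N}$ of one. Also $d_N\le|\hat R|+|\hat S-S_N|$. Hence the probability of this event tends to zero if $Nd_N^2/\log N\to\infty$. This proves the last claim, and the argument is valid throughout $\mathcal P_M$.

For (7) we may now assume that $Nd_N^2=O(\log N)$. Suppose that $g<\infty$. If $|\eta|=\infty$, use lemma 2b. If $|\eta|<\infty$, use lemma 2a: we have $\beta_\vartheta(m_1,m_2)>\beta(m_1)$ by theorem 1 when $\eta k_2\ne0$, and equality when $\eta k_2=0$.

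Suppose that $g=\infty$, and fix $\xi>0$. By lemma 2c and $c_{\hat\vartheta}\le c$,
$$P(|Z_1|>c+\xi\text{ and HLM accepts})\to0 .$$
Up to a nonrandom shift, $Z_1$ is asymptotically $N(0,1)$. Hence $\limsup P(c<|Z_1|\le c+\xi)\le\xi$. Let $\xi\downarrow0$. $\square$

**Proof of theorem 4.**

Part a) follows from lemma 2c. If $g<\infty$, then $\eta$ is finite by lemma 2b, and $\Lambda=\eta ge_1+\eta^2K$. For $g>0$ the definitions of $m_1$ and $m_2$ in section 3 therefore agree with (4). Part b) follows from lemma 2a and theorem 1.

For c), condition on $(k_1,k_2)$. When $g=0$, (4) and (5) give $(|m_1|,m_2)=\delta(\cos\vartheta,\sin\vartheta)$. By symmetry take $m_1\ge0$. In the limit problem the likelihood ratio is nondecreasing in $Y=Z_1\cos\vartheta+Z_2\sin\vartheta$. The rejection region contains $\{Y>c\}$, and the rest of it has null probability $\alpha/2$. Among sets of null probability $\alpha/2$, the set $\{Y<-c\}$ has the smallest probability under the alternative. So the power is at least $\Pr(|Y|>c)=\beta(\delta)$. $\square$

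**Proof of theorem 5.**

For normal data both versions have the limiting inner product $\frac12\mathrm{tr}(\Omega^{-1}X\Omega^{-1}Y)$. Let $P_N^0$ be the null distribution under which $z_i\sim N(0,\Omega_N)$, and redefine $\Xi_N=\sqrt N(\hat S-\Omega_N)$. If $X_N\to X$, the log-likelihood ratio of $z_i\sim N(0,\Omega_N+X_N/\sqrt N)$ to $P_N^0$ is
$$\langle X,\Xi_N\rangle-\tfrac12\|X\|^2+o_p(1).$$

Let $\varphi_N$ be a free improvement. Along a subsequence, $(\varphi_N,\Xi_N)\to_d(\varphi,\Xi)$ under $P_N^0$. Put $\bar\varphi(\Xi)=E(\varphi\mid\Xi)$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the power of $\varphi_N$ against the above alternatives tends to
$$E\big\{\varphi\,e^{\langle X,\Xi\rangle-\|X\|^2/2}\big\}=E\bar\varphi(\Xi+X).$$
The size condition gives $E\bar\varphi(\Xi)\le\alpha$. If $\delta=0$, the claim follows from this bound and (7).

Otherwise $g=\infty$ or $k_2=0$. In both cases, for some small $a>0$, there are $h_N^\pm\to0$ with
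$$\sqrt N\{h_N^\pm G_N+(h_N^\pm)^2K_N\}\to\pm ae_1 .$$
If $g=\infty$, take $h_N^\pm=\pm a/(\sqrt N\|G_N\|)$. If $g<\infty$, take $h_N^\pm=\eta_\pm N^{-1/4}$, where $\eta_\pm g+\eta_\pm^2k_1=\pm a$. These equations are solvable for small $a$ because $g>0$.

For $h=h_N^\pm$ and large $N$, the linear equation
$$X=hG_N+h^2K_N+\Pi_N\{hJ(X)-h^2BXB'\}$$
has a solution $X_N^\pm$ in the range of $\Pi_N$, and $\sqrt NX_N^\pm\to\pm ae_1$. By lemma 1a, the distribution $z_i\sim N(0,\Omega_N+X_N^\pm)$ satisfies (2) with $\rho=r_N+h_N^\pm$.

These two sequences lie in some $\mathcal N_{M'}$. Their matrices $G$ equal $G_N+O(N^{-1/2})$, so they are local with the same $g$ and $e_1$. By (7) and theorem 4,
$$E\bar\varphi(\Xi\pm ae_1)\ge\beta(a).$$

The equal mixture of these two alternatives has likelihood ratio $e^{-a^2/2}\cosh(a\langle e_1,\Xi\rangle)$. By the Neyman–Pearson lemma, the almost surely unique most powerful level $\alpha$ test against it is $\mathbf 1\{|\langle e_1,\Xi\rangle|>c\}$, which has power $\beta(a)$. So $\bar\varphi$ equals this test, and $E\bar\varphi(\Xi+\Lambda)=\beta(m_1)$. $\square$

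Corollary 1 follows from theorems 2–5.

**Proof of theorem 6.**

Normalize $\sigma^2=1$ and put $\zeta=N^{-1/4}$, so that $h=(\kappa-\lambda)\zeta$. We have $Ez_i(\rho)z_i(\rho)'=I+\omega\iota\iota'$ with $\omega=(\nu\lambda+o(1))\zeta$. Write $[f(s,t)]$ for the matrix with entries $f(s,t)$. Since $B_{t,s}=r^{t-s-1}$ for $t>s$,
$$J(I)=(1+\kappa\zeta)(\iota\iota'-I)-\kappa\zeta\,[\,|t-s|\,]+O(\zeta^2),$$
$$J(\iota\iota')=[s+t-2]+O(\zeta),\qquad BB'=[\min(s,t)-1]+O(\zeta).$$
Therefore
$$S_N=(I-hB)^{-1}(I+\omega\iota\iota')(I-hB')^{-1}=(1-h)I+(\omega+h)\iota\iota'+O(\zeta^2).$$
So $d_N=O(N^{-1/2})$, the matrix $\Omega_N$ has the same expansion as $S_N$, and $(\omega+h)/\zeta\to w$.

Put $X_1=\frac12\Pi[s+t]$ and $X_2=-\frac12\Pi[\,|t-s|\,]$. As $2\min(s,t)=s+t-|t-s|$, we obtain
$$N^{1/4}G_N\to2(wX_1+\kappa X_2),\qquad K_N\to-(X_1+X_2).$$

The limiting inner product is $\frac12\mathrm{tr}(XY)$. The projection $\Pi$ centers the off-diagonal entries. It centers the diagonal entries if TSH is imposed and sets them to zero otherwise. Reversing time changes the sign of $X_1$ and leaves $X_2$ unchanged, so $X_1\perp X_2$. Finally,
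$$\|X_2\|^2=\frac14\sum_{s<t}\Big(t-s-\frac{n+1}3\Big)^2=\frac{n(n^2-1)(n-2)}{144}=D,$$
and with TSH imposed
$$\|X_1\|^2=\frac18\sum_{s,t}(s+t-n-1)^2=\frac{n^2(n^2-1)}{48}=A .$$
Without TSH the diagonal terms drop out, which leaves $n(n^2-1)(n-2)/48=3D$. The formulas for $g$, $k_1$ and $k_2$ follow. Equation (3) gives (4), and theorem 4b gives the last claim. $\square$

**Proof of proposition 2.**

Here $z_i=\Delta y_i$ and $\hat\Omega=\hat\sigma^2I+\hat\omega\iota\iota'$, where $\hat\omega$ is the average off-diagonal entry of $\hat S$. Let $b_t=t-(n+1)/2$. Since $J(I)\in\mathcal V$, and $b$ and $\iota$ are orthogonal eigenvectors of $\hat\Omega$, we get $\hat G=\hat\omega(b\iota'+\iota b')$. Hence $\langle\hat G,z_iz_i'\rangle$ is proportional to $(\iota'z_i)(b'z_i)$. Summation by parts shows that this product is $T-2$ times the expression in the proposition.

Under covariance stationarity $S$ has a constant diagonal, and
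$$S_{s,t}=-\sigma^2\rho^{|t-s|-1}\frac{1-\rho}{1+\rho}\qquad(s\ne t).$$
The off-diagonal entries sum to $-2\sigma^2(1+\rho)^{-1}\sum_{t=2}^n(1-\rho^{t-1})<0$. So $\hat\omega\ne0$ with probability tending to one.

Reversing time preserves $S$ and $\iota$ and changes the sign of $b$. Hence $\iota'Sb=0$, and the $t$-statistic is asymptotically $N(0,1)$. On the other hand $S_{2,1}\ne S_{3,1}$, so $d>0$. The HLM test is therefore consistent by the first paragraph of the proof of theorem 3. $\square$
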